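# Large-sample limits of the spatially smoothed MRCD estimator and of its algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spatially smoothed MRCD (ssMRCD) estimator minimizes a sum of determinants and is computed by simultaneous concentration steps. This paper asks what the estimator and the algorithm converge to when the neighborhoods have different elliptical distributions. Under a condition covering normal and Student distributions, the population objective has a unique minimizer, to which the estimator converges. Unless all smoothed covariance matrices are proportional, the algorithm can only stop at a fixed positive distance from this limit, whatever its starting values. It may also never stop. For normal data its behavior depends on the amount of trimming: under light trimming it has a single limit in every dimension, whereas with half samples the result can depend on the start.

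**Keywords:** ssMRCD · Consistency · C-step · Geodesic convexity

## 1 Introduction

To interpret a robust covariance estimate, one needs to know which population quantity it approximates. For estimators defined by a search over subsets there are really two questions, because the exact minimizer is replaced in practice by the output of an iteration.

For the Minimum Covariance Determinant (MCD) estimator (Rousseeuw, 1985), the first question is well understood. Butler et al. (1993) proved that the population solution is unique at unimodal elliptical distributions and that the estimator converges to it. Cator and Lopuhaä (2012) treated general distributions, with uniqueness as a hypothesis for convergence. The MCD is computed by concentration steps, or C-steps (Rousseeuw and Van Driessen, 1999), and its exact minimizer is a fixed point of these steps. The same is true for the regularized version, the MRCD (Boudt et al., 2020).

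Puchhammer and Filzmoser (2023) introduced the ssMRCD, which couples the MRCD problems of several spatial neighborhoods. It has since been used for multi-source principal component analysis (Puchhammer et al., 2024). The original paper establishes equivariance and breakdown points. It also shows that a C-step in one neighborhood does not increase that neighborhood's own determinant, while convergence of the simultaneous iteration is supported by simulations. To my knowledge, neither the estimator nor the iteration has been studied in large samples. The MCD theory does not apply, since each subset is pulled towards the shapes of the other neighborhoods, and the optimal regions are no longer contours of the densities.

For M-estimators of scatter, uniqueness follows from geodesic convexity (Wiesel, 2012; Dümbgen and Tyler, 2016), also with several groups (Ollila et al., 2016). Yi and Tyler (2026) show that the usual fixed-point iteration can nevertheless fail under penalization. These results rely on a loss that is geodesically convex for each observation, and trimming destroys this property.

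We show that convexity returns after integration over an elliptical distribution. This gives uniqueness and consistency of the ssMRCD, which appear to be new even for the MRCD with a general target matrix. We then determine exactly when the algorithm can share this limit, and study whether it has a limit of its own.

Section 2 treats the estimator and Section 3 the algorithm. Section 4 constructs the models behind the negative convergence results. All proofs are in the appendix.

## 2 Methodology

### 2.1 The estimator and its population version

There are $N$ neighborhoods, and neighborhood $j$ contains $n_j$ observations in $\mathbb R^p$. Fix $\alpha\in[1/2,1)$, $\lambda\in[0,1)$, $\rho_j\in[0,1)$, a consistency factor $c_\alpha>0$ and a positive definite target $T$. The weight matrix $W$ is non-negative, with zero diagonal and unit row sums. Put $\Pi=(\pi_{ij})=(1-\lambda)I+\lambda W$.

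A combination $\mathcal H=(H_1,\dots,H_N)$ of subsets of sizes $h_j=\lceil\alpha n_j\rceil$ has sample means $m_j$ and sample covariances $S_j$. We call $\theta=(m_j,S_j)_{j\le N}$ its *state*, and define

$$K_j=\rho_jT+(1-\rho_j)c_\alpha S_j,\qquad M_i=\sum_j\pi_{ij}K_j,\qquad f=\sum_i\det M_i .$$

The ssMRCD estimators $\hat\mu_{SSM,i}$ and $\hat\Sigma_{SSM,i}$ are the values of $m_i$ and $M_i$ at a minimizer $\mathcal H^*$ of $f$. The MRCD is the case $N=1$, $\Pi=1$.

The observations of neighborhood $j$ are i.i.d. from a distribution $P_j$ satisfying the following condition.

**(E)** $P_j$ has finite second moments and a density proportional to $g_j\big((x-\mu_j)'\Sigma_j^{-1}(x-\mu_j)\big)$. The function $g_j:[0,\infty)\to(0,\infty)$ is continuous and strictly decreasing, and $t\mapsto\log g_j(e^t)$ is concave.

This covers normal distributions, Student distributions with more than two degrees of freedom, and power exponential distributions. No relation between the $\Sigma_j$, the $g_j$ and $T$ is assumed. Limits are taken with $p$ and $N$ fixed and all $n_j\to\infty$. *Eventually* means almost surely for all sufficiently large samples. The proofs are unchanged if $T$ and $\rho_j$ are replaced by estimates converging to them almost surely.

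In the population, a subset becomes a *trimming*, that is, a measurable $w_j:\mathbb R^p\to[0,1]$ with $\int w_j\,dP_j=\alpha$. Then $m_j$ and $S_j$ are the mean and covariance of $w_jP_j/\alpha$. Let $\Theta$ be the set of states obtained in this way. It is compact, by weak-* compactness of the trimmings, and all its $S_j$ are positive definite.

For positive definite $A$, let $E_j(m,A)$ be the ellipsoid $\{x:(x-m)'A(x-m)\le r\}$ of $P_j$-probability $\alpha$. Write $E_j(A)=E_j(\mu_j,A)$. Sets are identified with their indicators.

### 2.2 Theoretical properties

The gradient of $f$ with respect to $K_j$ is

$$B_j=\sum_i\pi_{ij}\det(M_i)\,M_i^{-1}.\tag{1}$$

Call a state *stationary* if it is the state of the ellipsoids $E_1(B_1),\dots,E_N(B_N)$. Although $f$ is not convex, this first-order condition identifies the global minimum.

**Theorem 1 (Uniqueness and consistency).** *Assume (E).*

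a. *There is exactly one stationary state $\theta^*$. Its ellipsoids are, up to null sets, the only trimmings that minimize $f$.*

b. *Let $M_i^*$ be the smoothed matrices of $\theta^*$. Then $\hat\mu_{SSM,i}\to\mu_i$ and $\hat\Sigma_{SSM,i}\to M_i^*$ almost surely, for every $i$.*

*Proof.* See Appendix A.2.

## 3 Algorithm and C-step

In each step, the algorithm of Puchhammer and Filzmoser (2023) replaces every $H_j$ by the $h_j$ observations of its neighborhood with the smallest values of $(x-m_j)'M_j^{-1}(x-m_j)$. It stops when no subset changes. Its population version is the continuous map

$$\Psi(\theta)=\text{the state of }\big(E_j(m_j,M_j^{-1})\big)_{j\le N}.$$

Thus the algorithm ranks observations with $M_j^{-1}$, whereas the minimizer ranks them with $B_j$. The two rankings agree everywhere only if the smoothed covariance shape does not vary in space.

**Theorem 2 (The algorithm misses the estimator).** *Assume (E), let $\lambda>0$, and let $W$ be irreducible.*

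a. *$\Psi(\theta^*)=\theta^*$ if and only if $M_1^*,\dots,M_N^*$ are proportional.*

b. *If they are not proportional, there is $\delta>0$ such that, eventually, every $\mathcal H$ at which the algorithm stops satisfies*

$$f(\mathcal H)\ge f(\mathcal H^*)+\delta,\qquad \max_i\|M_i(\mathcal H)-\hat\Sigma_{SSM,i}\|\ge\delta .$$

c. *If all $\rho_j=0$ and $\Pi$ is invertible, the $M_i^*$ are proportional if and only if $\Sigma_1,\dots,\Sigma_N$ are.*

*Proof.* See Appendix A.3.

The matrix $\Pi$ is invertible for $\lambda<1/2$. It is also invertible at the default $\lambda=1/2$ when $W$ is aperiodic, as it is for inverse-distance weights with $N\ge3$. In these cases, without regularization, any difference between the local covariance shapes separates the algorithm from the estimator. Additional starting values cannot remove the gap.

The algorithm could still be regarded as an estimator of some other quantity. Under (E) alone this fails for every $\alpha$ and every positive $\lambda$.

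**Theorem 3 (Non-termination).** *For every $\alpha\in[1/2,1)$ and $\lambda\in(0,1)$ there is a power exponential model, with all $\rho_j=0$ and positive off-diagonal weights, in which the following holds eventually. Started from the exact MCD subsets of the neighborhoods, the algorithm alternates forever between two fixed disjoint compact sets of states.*

*Proof.* See Appendix A.5.

For normal data the answer depends on $\alpha$.

**Theorem 4 (Normal neighborhoods).**

a. *There is a universal constant $\alpha_0<1$ with the following property. If $\alpha\ge\alpha_0$ and all $P_j$ are normal, then $\Psi$ has exactly one fixed point $\theta^\circ$, whatever the dimension and the other parameters. For each $\varepsilon>0$ there is $t_0$ such that, eventually, every run of the algorithm is within $\varepsilon$ of $\theta^\circ$ from step $t_0$ on.*

b. *For $\alpha=1/2$ and every $\lambda\in(0,1)$ there is a normal model, with all $\rho_j=0$ and symmetric $W$, in which two disjoint compact sets of states each contain a fixed point of $\Psi$. Eventually, each set contains the state of a subset combination, and no run leaves either set.*

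*Proof.* See Appendices A.6 and A.7.

## 4 Example

Theorems 3 and 4b use one family of models, in which every neighborhood is elongated along a coordinate axis. Let $p$ be even and $\beta\ge1$. Let $X$ have a density proportional to $\exp(-c\|x\|^{2\beta})$, with $c$ chosen so that $\operatorname{Cov}X=I$. The normal case is $\beta=1$.

For $0<v<1$, let $D_k$ be diagonal with entry $1$ in position $k$ and $\sqrt v$ elsewhere. Each axis $k$ has two *twin* neighborhoods $i$ and $i'$, both distributed as $D_kX$, so that $N=2p$. An axis and its neighborhoods have class $c(k)=1$ for odd $k$ and $c(k)=2$ for even $k$.

Given positive numbers $\gamma_{11},\gamma_{12},\gamma_{21},\gamma_{22}$, put

$$\pi_{ij}=v\sqrt{p/2}\,\big/\,\gamma_{c(k)c(l)}\qquad\text{for $i$ on axis $k$ and $j$ on axis $l\ne k$.}$$

Put $\pi_{ii}=1-\lambda$ and give the remaining weight to the twin. This weight is positive for small $v$. All $\rho_j$ are zero, so $c_\alpha$ does not affect the C-step and may be set to one.

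For $i$ on axis $k$, standardize the state by $\tilde m_i=D_k^{-1}m_i$ and $\tilde S_i=D_k^{-1}S_iD_k^{-1}$. Let $\mathcal B$ be the set of states with $\|\tilde m_i\|\le2$ and $I/50\preceq\tilde S_i\preceq3I$ for all $i$. We follow the mean $z_i=(\tilde m_i)_k$ and the variance $u_i=(\tilde S_i)_{kk}$ along the long axis. Write $\bar u_l$ for the average of the two such variances on axis $l$, and define, for the given $i$,

$$b_i=(1-\lambda)u_i+\lambda u_{i'},\qquad a_l=\frac{\gamma_{c(k)c(l)}}{\bar u_l},\qquad \bar a=\frac1p\sum_{l=1}^pa_l,$$

$$\sigma_i^2=b_i^2\Big(\frac1p\sum_{l=1}^p(a_l-\bar a)^2+\frac{\bar a^2}{\beta}\Big).\tag{2}$$

Finally, for independent standard normal $\xi$ and $\zeta$, let

$$s(\sigma)=\mathbb E[\xi^2\mid \xi^2+\sigma\zeta\le r],$$

where $r$ gives the conditioning event probability $\alpha$. In high dimension the C-step reduces to $u_i\mapsto s(\sigma_i)$.

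**Proposition 5.** *Fix $\alpha$, $\lambda>0$, $\beta$, the $\gamma_{cd}$ and $\varepsilon>0$. There is $\varepsilon'>0$ such that the following holds for all large even $p$ and all $v\le v_0(p)$. Every state in $\mathcal B'=\{\theta\in\mathcal B:\max_i|z_i|\le\varepsilon'\}$ is mapped by $\Psi$ into the interior of $\mathcal B'$, and the new variances satisfy*

$$|u_i^{+}-s(\sigma_i)|<\varepsilon\qquad\text{for all } i.$$

*Eventually the same holds for the sample C-step.*

*Proof.* See Appendix A.4.

## 5 Conclusions

The ssMRCD has a well-defined limit for elliptical neighborhoods with arbitrary scatter matrices. When the smoothed shapes vary in space, which is the situation the method is designed for, the simultaneous C-step cannot stop near this limit. Properties of the minimizer therefore do not automatically transfer to the computed estimate.

Theorem 2 needs no extreme parameter values, but it does not quantify the gap. The models of Section 4 are high-dimensional, ill-conditioned and unregularized, so they do not contradict the good convergence reported in simulations. The constant $\alpha_0$ is not explicit, and I have not determined whether Theorem 4a holds at $\alpha=3/4$.

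## Appendix

### A.1 Three lemmas

**Lemma A.** *Almost surely the following statements hold.*

a. *Along growing samples, the states of any sequence of subset combinations are bounded and have all their limit points in $\Theta$.*

b. *If $m^{(n)}\to m$ and $A^{(n)}\to A\succ0$, the mean and covariance of the $h_j$ observations closest to $m^{(n)}$ in the norm given by $A^{(n)}$ converge to those of $E_j(m,A)$.*

c. *The difference between the sample C-step and $\Psi$ tends to zero, uniformly over all subset combinations.*

*Proof.* Almost surely the empirical distributions $\hat P_j$ converge to $P_j$ weakly and in second moment. The measures $n_j^{-1}\sum_{x\in H_j}\delta_x$ are dominated by $\hat P_j$, so they are tight and integrate $\|x\|^2$ uniformly. Each weak limit has mass $\alpha$ and is dominated by $P_j$. This proves a.

In b, the variable $(x-m)'A(x-m)$ has a continuous distribution function under $P_j$, strictly increasing on $(0,\infty)$. Hence the empirical squared radii converge to its $\alpha$-quantile. Each weak limit is then carried by $E_j(m,A)$ and must be the restriction of $P_j$ to this set. Statement c follows from a and b by passing to subsequences. ∎

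For $A\succ0$ let $\varphi_j(A)=\min_{w_j}\operatorname{tr}(AK_j)$. This function is homogeneous of degree one and increasing in $A$. Let $q_\tau(m,A)$ be the $\tau$-quantile of $(x-m)'A(x-m)$ under $P_j$, and put $q_\tau(A)=q_\tau(\mu_j,A)$.

**Lemma B.** *The minimum is attained only by $E_j(A)$, and*

$$\varphi_j(A)=\rho_j\operatorname{tr}(AT)+(1-\rho_j)\frac{c_\alpha}{\alpha}\int_0^\alpha q_\tau(A)\,d\tau.\tag{3}$$

*Moreover, $\varphi_j$ is differentiable, and its gradient is the matrix $K_j$ of $E_j(A)$.*

*Proof.* A trimming $w$ with mean $m$ satisfies

$$\alpha\operatorname{tr}(AS_j)=\int(x-m)'A(x-m)\,w\,dP_j\ge\int_0^\alpha q_\tau(m,A)\,d\tau,$$

with equality only for $E_j(m,A)$.

For $m\ne\mu_j$ we have $q_\tau(m,A)>q_\tau(A)$, a strict case of the inequality of Anderson (1955). To see this, choose coordinates with $\mu_j=0$, $\Sigma_j=I$ and $A$ diagonal. The density is symmetric and strictly unimodal along every line parallel to an axis. Setting a non-zero coordinate of $m$ to zero therefore strictly increases the probability of an ellipsoid of given radius.

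The last claim holds because $\varphi_j$ is a minimum of linear functions over a compact set, with a unique minimizer. ∎

Let $A\#_tB=A^{1/2}(A^{-1/2}BA^{-1/2})^tA^{1/2}$ and $A\#B=A\#_{1/2}B$. We use the following standard facts (Bhatia, 2007, Chapters 4 and 6).

- $A\#B\preceq(A+B)/2$, with equality only if $A=B$.
- $\sum_iA_i\#B_i\preceq(\sum_iA_i)\#(\sum_iB_i)$.
- $(A\#_sB)\#(A\#_tB)=A\#_{(s+t)/2}B$.
- $A\#B=A^{1/2}VB^{1/2}$ for an orthogonal $V$.

Let $t(A)$ be the vector of decreasingly ordered log-eigenvalues of $A$. The last fact and Horn's singular value inequality show that $t(A\#B)$ is majorized by $(t(A)+t(B))/2$.

**Lemma C.** *$\varphi_j(A\#B)\le\sqrt{\varphi_j(A)\varphi_j(B)}$, with equality only if $A$ and $B$ are proportional.*

The proof combines the exponential substitution used for unconditional sets by Cordero-Erausquin et al. (2004) with the passage from eigenvalues to geodesics by majorization (Sra and Hosseini, 2015; Bourin and Shao, 2019).

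*Proof.* The geometric mean commutes with congruence, so we may take $\mu_j=0$ and $\Sigma_j=I$. Put $U(A)=P_j(x'Ax\le1)$. Diagonalizing $A$ and substituting $|x_k|=e^{y_k}$ gives $\log U(A)=\ell(t(A))+\text{const}$, where

$$\ell(t)=\log\int F_t(y)\,dy,\qquad F_t(y)=g_j\Big(\sum_ke^{2y_k}\Big)\,e^{\sum_ky_k}\,\mathbf 1\Big\{\sum_ke^{t_k+2y_k}\le1\Big\}.$$

By (E), $\log g_j(\sum_k e^{2y_k})$ is a decreasing concave function of the convex function $\log\sum_k e^{2y_k}$. Thus $F$ is jointly log-concave in $(t,y)$, and $\ell$ is concave by the Prékopa–Leindler inequality.

The concavity is strict. Equality at the midpoint of $t$ and $\tilde t$ forces $F_{\tilde t}(y)=cF_t(y+b)$ almost everywhere, for some $c$ and $b$ (Dubuc, 1977). Comparing supports gives $\tilde t=t+2b$. On the support, the ratio of $g_j(\sum_k e^{2y_k})$ to $g_j(\sum_k e^{2y_k+2b_k})$ is then constant. Letting all $y_k\to-\infty$ shows that the constant is one. Since $g_j$ is injective, $b=0$.

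As $\ell$ is also symmetric, majorization gives $U(A\#B)\ge\sqrt{U(A)U(B)}$, with equality only if $t(A)=t(B)=t(A\#B)$. In that case $A\#B\preceq(A+B)/2$ and both sides have the same trace, so $A=B$.

Now let $A$ and $B$ be non-proportional. Applying the strict inequality to $A/q_\tau(A)$ and $B/q_\tau(B)$ yields

$$q_\tau(A\#B)<\sqrt{q_\tau(A)q_\tau(B)}\qquad(0<\tau<1).$$

Also $\operatorname{tr}(T(A\#B))\le\sqrt{\operatorname{tr}(TA)\operatorname{tr}(TB)}$, because $A\#B\preceq(cA+B/c)/2$ for every $c>0$. The Cauchy–Schwarz inequality in (3) completes the proof. ∎

### A.2 Proof of Theorem 1

The map sending a state to the state of $(E_j(B_j))_j$ is continuous from the convex hull of $\Theta$ into $\Theta$. By Brouwer's theorem a stationary state $\theta^*$ exists.

Take any trimmings, with state $\theta$ and matrices $K_j$, $M_i$. Put $d_i=(\det M_i^*)^{1/p}$ and $\tilde d_i=(\det M_i)^{1/p}$, and define

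$$A_i(0)=d_i^{\,p}(M_i^*)^{-1},\qquad A_i(1)=d_i^{\,p-1}\tilde d_i\,M_i^{-1},\qquad A_i(t)=A_i(0)\#_tA_i(1).$$

The endpoints have equal determinants, so $\det A_i(t)$ is constant. Differentiating gives $\operatorname{tr}(M_i^*\dot A_i(0))=0$. Let

$$B_j(t)=\sum_i\pi_{ij}A_i(t),\qquad G(t)=\sum_j\varphi_j(B_j(t)).$$

Since $B_j(\frac{s+t}2)\preceq B_j(s)\#B_j(t)$, Lemma C gives

$$G\Big(\frac{s+t}2\Big)\le\sum_j\sqrt{\varphi_j(B_j(s))\,\varphi_j(B_j(t))}\le\frac{G(s)+G(t)}2.\tag{4}$$

Hence the continuous function $G$ is convex. The matrix $B_j(0)$ is (1) at $\theta^*$, so stationarity and Lemma B give

$$G(0)=p\sum_id_i^{\,p},\qquad G'(0)=\sum_j\operatorname{tr}(K_j^*\dot B_j(0))=\sum_i\operatorname{tr}(M_i^*\dot A_i(0))=0 .$$

Using convexity, the definition of $\varphi_j$ and the arithmetic-geometric mean inequality in turn,

$$p\,f(\theta^*)=G(0)\le G(1)\le\sum_j\operatorname{tr}(B_j(1)K_j)=p\sum_id_i^{\,p-1}\tilde d_i\le(p-1)f(\theta^*)+f(\theta).$$

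Thus $f(\theta)\ge f(\theta^*)$.

Suppose equality holds. Then $G$ is constant on $[0,1]$, so (4) and Lemma C show that $B_j(1)$ is proportional to $B_j(0)$ for every $j$. Moreover, each $K_j$ attains $\varphi_j(B_j(1))$. By Lemma B the $j$-th trimming is $E_j(B_j(0))$. The argument applies to every stationary state, which proves a.

By Lemma A.b there are subset combinations whose states converge to $\theta^*$. By Lemma A.a, every limit point of the states of $\mathcal H^*$ therefore lies in $\Theta$ and has objective value at most $f(\theta^*)$. It must be $\theta^*$, which proves b. ∎

### A.3 Proof of Theorem 2

**a.** Put $A_j=\det(M_j^*)(M_j^*)^{-1}$. By Theorem 1a, $\Psi(\theta^*)=\theta^*$ holds exactly when $E_j(A_j)=E_j(B_j)$ for all $j$, that is, when

$$\sum_i\pi_{ij}A_i=c_jA_j\qquad\text{for some } c_1,\dots,c_N>0 .$$

This is true if the $A_j$ are proportional. Conversely, suppose it is true. For every $x\neq0$, the vector $(x'A_jx)_j$ is then a positive left eigenvector of the irreducible non-negative matrix $(\pi_{ij}/c_j)$. By the Perron–Frobenius theorem such a vector is unique up to scale. Hence $x'A_jx/x'A_1x$ does not depend on $x$, and the $A_j$ are proportional.

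**b.** The fixed points of $\Psi$ form a compact subset of $\Theta$ that does not contain $\theta^*$. On this set $f-f(\theta^*)$ is positive, and hence so is $\max_i\|M_i-M_i^*\|$. Both are therefore at least $2\delta$ for some $\delta>0$. By Lemma A, the states at which the algorithm stops accumulate only in this set. Theorem 1b gives the claim.

**c.** Suppose all $M_i^*$ are multiples of one matrix $M$. Since $\Pi$ is invertible, so are all $S_j^*$, and $B_j$ is proportional to $(S_j^*)^{-1}$. Thus $E_j(M^{-1})$ is stationary for the problem consisting of neighborhood $j$ alone. By symmetry, so is $E_j(\Sigma_j^{-1})$. Theorem 1a shows that $\Sigma_j$ is proportional to $M$.

Conversely, if all $\Sigma_j$ are multiples of $\Sigma$, the ellipsoids $E_j(\Sigma^{-1})$ are stationary, and their matrices $M_i$ are multiples of $\Sigma$. ∎

### A.4 Proof of Proposition 5

First, $\Theta$ lies in the interior of $\mathcal B$. A trimming of $X$ has second moment matrix at most $2I$. Each one-dimensional marginal of $X$ is log-concave with unit variance, so its density is at most one (Lovász and Vempala, 2007). The trimmed marginal has density at most two, and hence variance at least $1/48$.

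*The limit $v\to0$.* For $l\ne k$ we have $\sqrt v\,D_k^{-1}D_l\to e_le_l'$. For fixed $p$ and uniformly on $\mathcal B$, it follows that

$$D_k^{-1}M_iD_k^{-1}\to(1-\lambda)\tilde S_i+\lambda\tilde S_{i'}+\sqrt{2p}\sum_{l\ne k}a_l^{-1}e_le_l'=:A^{-1}.$$

The asserted inequalities are strict and $\mathcal B'$ is compact. It therefore suffices to prove them for the trimming of $X$ by $Q=(X-\tilde m_i)'A(X-\tilde m_i)$.

*The limit $p\to\infty$.* Put

$$A_0=b_i^{-1}e_ke_k'+(2p)^{-1/2}\sum_{l\ne k}a_le_le_l'.$$

By block inversion, the $k$-th row of $A-A_0$ has norm $O(p^{-1/2})$, and the remaining block has operator norm $O(p^{-1})$. Hence $\|A-A_0\|_F=O(p^{-1/2})$, uniformly on $\mathcal B$.

Write $X=RY/\|Y\|$, with $Y$ standard normal and independent of $R$. The variable $R^{2\beta}$ is gamma distributed with shape $p/(2\beta)$, and $\mathbb ER^2=p$. Consequently $\operatorname{Var}R^2\sim2p/\beta$, and $(R^2-p)/\sqrt{2p}$ converges in law to $\mathcal N(0,1/\beta)$. For symmetric $C$,

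$$\operatorname{Var}(X'CX)=\frac{\mathbb ER^4}{p(p+2)}\big(2\|C\|_F^2+(\operatorname{tr}C)^2\big)-(\operatorname{tr}C)^2=O(\|C\|_F^2).$$

Also $\|A\tilde m_i-z_ie_k/b_i\|=O(p^{-1/2})$. Up to an additive constant and a term that vanishes in probability, $b_iQ$ therefore equals

$$(X_k-z_i)^2+\frac{b_i}{\sqrt{2p}}\Big(\frac{R^2}{\|Y\|^2}\sum_{l\ne k}(a_l-\bar a)Y_l^2+\bar a\,(R^2-p)\Big).$$

Take any sequence of dimensions, states and neighborhoods along which $z_i\to z$ and $\sigma_i\to\sigma$. The $a_l$ are bounded, $\sum_{l\ne k}(a_l-\bar a)=O(1)$, and $R/\|Y\|\to1$ in probability. By the central limit theorem, $X_k$ and the last display converge jointly in law to $\xi$ and $(\xi-z)^2+\sigma\zeta$.

Let $\eta(z,\sigma)$ and $s(z,\sigma)$ be the mean and variance of $\xi$, given that $(\xi-z)^2+\sigma\zeta$ lies below its $\alpha$-quantile. Both functions are continuous. Since $X_k^2$ is uniformly integrable and the sequence was arbitrary,

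$$z_i^+=\eta(z_i,\sigma_i)+o(1),\qquad u_i^+=s(z_i,\sigma_i)+o(1),$$

uniformly on $\mathcal B$.

*Choice of $\varepsilon'$.* We use an elementary fact.

**(L)** A standard normal variable restricted to a bounded interval centered at $z\ne0$ has its mean strictly between $0$ and $z$.

Conditioning on $\zeta$ gives $|\eta(z,\sigma)|<|z|$ for $z\ne0$, while $\eta(0,\sigma)=0$. The $\sigma_i$ have a bound $\bar\sigma$ independent of $p$. Choose $\varepsilon'$ so that $|s(z,\sigma)-s(\sigma)|\le\varepsilon/2$ for $|z|\le\varepsilon'$ and $0\le\sigma\le\bar\sigma$. On this compact set $\max|\eta|<\varepsilon'$. The claim for $\Psi$ follows for large $p$, and Lemma A.c transfers it to samples. ∎

### A.5 Proof of Theorem 3

We first collect properties of $s$. Let $F_d$ and $f_d$ be the $\chi^2_d$ distribution function and density, let $\phi$ be the standard normal density, and put

$$\nu_k=\int_0^\infty y^kf_1(y)\,\sigma^{-1}\phi\Big(\frac{r-y}{\sigma}\Big)dy .$$

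We have $\alpha=\mathbb EF_1(r-\sigma\zeta)$ and $\alpha s(\sigma)=\mathbb EF_3(r-\sigma\zeta)$. The first equation gives $dr/d\sigma=(r-\nu_1/\nu_0)/\sigma$. Using $f_3(y)=yf_1(y)$ and $F_3=F_1-2f_3$, we obtain

$$\alpha s(\sigma)=\alpha-2\nu_1,\qquad \alpha\sigma s'(\sigma)=\nu_2-\nu_1^2/\nu_0>0.\tag{5}$$

In particular $s_0:=s(0)<s_1:=s(1)$. The functions $F_1$ and $F_3$ are bounded, and smooth near $F_1^{-1}(\alpha)>0$. Since $\mathbb E\zeta=0$, Taylor expansion gives

$$s(\sigma)=s_0+O(\sigma^2).\tag{6}$$

For small $\delta>0$, apply Proposition 5 with $L=2/(s_1-s_0)$ and

$$\gamma_{11}=Ls_1,\quad\gamma_{12}=Ls_0,\quad\gamma_{21}=\gamma_{22}=\delta,\quad\beta=\delta^{-2},\quad\varepsilon=\delta^2 .$$

The implied constants below depend only on $\alpha$. Let $\mathcal R_0\subset\mathcal B'$ consist of the states with all $u_i$ within $\delta^{3/2}$ of $s_0$. Let $\mathcal R_1\subset\mathcal B'$ consist of those with $u_i$ within $\delta$ of $s_1$ in class 1, and within $\delta$ of $s_0$ in class 2. These sets are disjoint for small $\delta$.

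In class 2 we always have $\sigma_i=O(\delta)$, so $u_i^+=s_0+O(\delta^2)$ by (6). For class 1 there are two cases.

- Suppose all $u_j$ are within $\delta^{3/2}$ of a common value $u\in\{s_0,1\}$. Up to $O(\delta^{3/2})$, half of the $a_l$ equal $Ls_1/u$ and half equal $Ls_0/u$. Then (2) gives $\sigma_i=1+O(\delta^{3/2})$, so $u_i^+=s_1+O(\delta^{3/2})$. For small $\delta$ the next state lies in $\mathcal R_1$.
- Suppose the state lies in $\mathcal R_1$. Then all $a_l$ equal $L+O(\delta)$, so $\sigma_i=O(\delta)$ and $u_i^+=s_0+O(\delta^2)$. For small $\delta$ the next state lies in $\mathcal R_0$.

By Theorem 1 with $N=1$, the standardized state of each local MCD subset converges to that of a centered ball. There $z_i=0$, and $u_i\to1$ as $p\to\infty$, because $R^2/p\to1$ in mean square. For large $p$ the starting value therefore eventually falls under the first case. The run then alternates between $\mathcal R_1$ and $\mathcal R_0$. ∎

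### A.6 Proof of Theorem 4a

We use the Thompson metric $d(A,B)=\max_{x\ne0}|\log(x'Ax/x'Bx)|$, which Sra and Hosseini (2015) applied to scatter iterations. Let $X\sim\mathcal N(0,I)$, and let $S(A)$ be its covariance on the centered ellipsoid $\{X'AX\le r\}$ of probability $\alpha$. The main step is to show that, for $\alpha\ge\alpha_0$ and in every dimension,

$$d(S(A),S(B))\le\tfrac12\,d(A,B).\tag{7}$$

*Reduction to a boundary integral.* By scaling and rotation take $A=\operatorname{diag}(a_k)$ with $\sum_k a_k^2=1$. Put $Q=X'AX$ and

$$\nu(\psi)=\frac{\partial}{\partial r}\mathbb E[\psi(X)\mathbf 1\{Q\le r\}],\qquad \kappa=\sup_{C=C',\ \|C\|_F\le1}\nu\big((X'CX-\operatorname{tr}C)^2\big).$$

Here $\nu$ is a positive measure on the boundary of the ellipsoid. Perturb $A$ in a direction $C$ with $-A\preceq C\preceq A$, which implies $\|C\|_F\le1$. Keeping the probability fixed requires $\dot r=\nu(X'CX)/\nu(1)$. For a unit vector $x$ we get

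$$\alpha\,x'\dot Sx=\nu\big(((x'X)^2-1)(\dot r-X'CX)\big).$$

The constant $\dot r$ minimizes $c\mapsto\nu((X'CX-c)^2)$. By the Cauchy–Schwarz inequality, the right-hand side is therefore at most $\kappa$ in absolute value. The trimmed marginal density of $x'X$ is below one, so $x'Sx\ge1/12$. Thus the derivative of $\log x'Sx$ is at most $24\kappa$ in absolute value.

Along $A_t=A\#_tB$ we have $\pm\dot A_t\preceq d(A,B)A_t$. Hence (7) follows once $\kappa\le1/48$ for all $p$ and $A$.

*A dimension-free bound.* Put $\chi_k=(1+2a_kz)^{-1}$. As a function of $r$, the quantity $\nu((X'CX-\operatorname{tr}C)^2)$ has Laplace transform $\Lambda(z)J(z)$, where

$$\Lambda=\prod_k\chi_k^{1/2},\qquad J=2\sum_{k,l}C_{kl}^2\chi_k\chi_l+\Big(\sum_kC_{kk}(\chi_k-1)\Big)^2 .$$

The transform is analytic off $(-\infty,-1/2]$ and vanishes at infinity. By Jordan's lemma, the inversion integral $(2\pi \mathrm i)^{-1}\int e^{zr}\Lambda J\,dz$ may be taken along the two rays $z=-\frac14-\frac t2\pm\mathrm it$, $t\ge0$.

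On these rays $|\chi_k|\le\sqrt5$. Since $\chi_k-1=-2a_kz\chi_k$, this gives $|J|\le10+20|z|^2$. For $t\ge1/2$, write $2a_kz=-y_1+\mathrm iy_2$, where $|y_2|\ge y_1\ge0$. Then

$$|1+2a_kz|^2\ge1-2y_1+2y_1^2\ge e^{-2y_1},$$

so $|e^{a_kz}\chi_k^{1/2}|\le1$. For $t\le1/2$, Taylor expansion and the bound on $|\chi_k|$ give $\log|e^{a_kz}\chi_k^{1/2}|=O(a_k^2)$. Thus $|e^{z\operatorname{tr}A}\Lambda(z)|$ is bounded on the rays by a universal constant. With $\Delta=r-\operatorname{tr}A$, we obtain a universal $c$ such that

$$\kappa\le c\,e^{-\Delta/4}\qquad\text{whenever }\Delta\ge1 .$$

Fix $\Delta_0\ge1$ with $ce^{-\Delta_0/4}\le1/48$. The probability that $Q-\operatorname{tr}A>\Delta_0$ has a universal positive lower bound, as two cases show.

- If $\max_k a_k$ is below a sufficiently small $\epsilon_0$, the Berry–Esseen theorem gives the lower bound $\frac12\mathbb P(\sqrt2\xi>\Delta_0)$.
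- Otherwise, separate the largest term and apply Chebyshev's inequality to the rest. This gives the lower bound $\frac12\mathbb P(\epsilon_0(\xi^2-1)>\Delta_0+2)$.

Choose $1-\alpha_0$ smaller than both bounds. Then $\alpha\ge\alpha_0$ implies $\Delta\ge\Delta_0$, which proves (7).

*Convergence.* Inversion and congruence preserve $d$. Forming non-negative linear combinations and adding $\rho_jT$ do not increase the largest distance. On states with $m_j=\mu_j$, the map $\Psi$ is therefore a contraction with factor $1/2$ for $\max_jd(S_j,\tilde S_j)$. It has a unique fixed point $\theta^\circ$ among these states.

For a general state put $V=\max_j\|\Sigma_j^{-1/2}(m_j-\mu_j)\|$. Standardize $P_j$, diagonalize the ellipsoid, and apply (L) to each coordinate conditionally on the others. This shows that $\Psi$ strictly decreases $V$ unless $V=0$. By compactness, $V(\Psi^t\theta)\to0$ uniformly on $\Theta$.

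By uniform continuity of $\Psi$, the distances $\epsilon_t=\max_jd(S_j^{(t)},S_j^\circ)$ along an orbit satisfy $\epsilon_{t+1}\le\epsilon_t/2+o(1)$, uniformly in the starting state. Hence $\Psi^t\to\theta^\circ$ uniformly on $\Theta$.

Choose $t_0$ such that $\Psi^{t_0}(\Theta)$ lies within $\varepsilon/2$ of $\theta^\circ$. By Lemma A, eventually $t_0$ sample steps take every subset combination to within $\varepsilon$ of $\theta^\circ$. Every later iterate is itself the result of $t_0$ steps from some combination. ∎

### A.7 Proof of Theorem 4b

Let $\alpha=1/2$. We first find $\sigma_*>0$ with

$$e_*:=\sigma_*s'(\sigma_*)/s(\sigma_*)>1/2.\tag{8}$$

On the curve $r=\sigma^2/2$, the terms linear in $y$ cancel in the exponent of $\nu_k$. With $t=\sigma^2/8$ this gives

$$\nu_0=\frac{e^{-t}t^{-1/4}}{4\Gamma(3/4)},\qquad\nu_1=\frac{e^{-t}t^{1/4}}{\Gamma(1/4)},\qquad\nu_2=\frac{e^{-t}t^{3/4}}{\Gamma(3/4)} .$$

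The probability $a(t)=\mathbb P(\xi^2+\sigma\zeta\le\sigma^2/2)$ satisfies $a(0)=0$ and

$$a'(t)=2\nu_0+\frac{\nu_1}{2t}=\frac{e^{-t}}2\Big(\frac{t^{-1/4}}{\Gamma(3/4)}+\frac{t^{-3/4}}{\Gamma(1/4)}\Big).$$

Here $\Gamma(1/4)=3.6256\ldots$ and $\Gamma(3/4)=1.2254\ldots$. Integrating with the bounds $1-t\le e^{-t}\le1-t+t^2/2$ gives $a(0.19)<0.496$ and $a(0.25)>0.54$. So $a(t_*)=1/2$ for some $t_*\in(0.19,0.25)$, and we put $\sigma_*=\sqrt{8t_*}$.

Both $\nu_1$ and $\nu_2$ increase on $(0,1/4]$. Their values at $0.19$ show that $\nu_1>0.15$ and $\nu_2>0.194$ at $t_*$. Hence

$$\nu_2-\frac{\nu_1^2}{\nu_0}=\Big(1-\frac{4\Gamma(3/4)^2}{\Gamma(1/4)^2}\Big)\nu_2>0.543\cdot0.194>0.105 .$$

By (5), $e_*>0.105/0.2$, which proves (8).

Put $s_*=s(\sigma_*)$. For small $\delta>0$, apply Proposition 5 with

$$\beta=1,\quad\gamma_{12}=\gamma_{21}=\sqrt2\,\sigma_*,\quad\gamma_{11}=\gamma_{22}=\delta,\quad\varepsilon=\delta^2 .$$

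Then $W$ is symmetric, and (2) reads $\sigma_i^2=b_i^2p^{-1}\sum_la_l^2$. Let $\mathcal R\subset\mathcal B'$ consist of the states with $u_i\ge s_*e^\delta$ in class 1 and $u_i\le s_*e^{-\delta}$ in class 2.

On $\mathcal R$ we have $\sigma_i\ge\sigma_*e^{2\delta}$ in class 1 and $\sigma_i\le\sigma_*e^{-2\delta}+O(\delta^2)$ in class 2. Since $s$ is increasing,

$$u_i^+\ge s_*e^{2e_*\delta}-O(\delta^2)\ \text{ in class 1},\qquad u_i^+\le s_*e^{-2e_*\delta}+O(\delta^2)\ \text{ in class 2}.$$

By (8), for small $\delta$ the map $\Psi$ sends $\mathcal R$ into its interior, and eventually so does the sample C-step.

The set $\mathcal R$ is non-empty, compact and convex. By Brouwer's theorem it contains a fixed point of $\Psi$, which lies in its interior. By Lemma A.b this point is a limit of states of subset combinations. Exchanging the two classes gives a second such set, disjoint from $\mathcal R$. ∎
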